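# THE OPTIMAL RECOURSE PROBLEM IN DISCRETE TIME: THE PRICE OF INTEGER DECISIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some decisions in an optimal recourse problem must be integers, Lagrange multipliers price only the continuous relaxation. This paper estimates the resulting gap for bounded integer variables that act through a bounded random matrix $A$. The distribution of $A$ is arbitrary, and its entries may be observed before or after the decisions they multiply. The estimates use two numbers, $V$ and $L$, defined by a linear minimum variance problem with intermittent controls.

For smooth costs with Hessian at most $2A^{\top}A$ in the integer variables, and no linking constraints, the largest possible gap lies between $V/12$ and $V/4$, whatever the horizon. For problems that are linear in the integer variables, convex in the others, and subject to almost sure inequality constraints, the gap is at most $L$ times a Slater bound on the multipliers times a logarithm. This requires essentially complete recourse and a margin of strict feasibility of $L$ times that logarithm. It is best possible up to the logarithm for every $A$ whose rows occur with both signs. Both lower bounds are worst cases over the remaining data, which may depend on additional independent observations. No estimate involves the number of scenarios. An application is made to linear systems with random yields observed after a delay.

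## 1. Introduction

Consider a decision process with stages $k=0,\dots,N$. The decision is a vector $u_0=v_0$ at stage $0$, and a pair $u_k=(z_k,v_k)$, with $z_k$ an integer, at each later stage. For convex problems, Rockafellar and Wets [1] showed that strict feasibility and essentially complete recourse yield summable multipliers and no duality gap. Our purpose is to find how large a gap the integer variables can open, as a function of their coefficients and of the times at which those coefficients become known.

Let $\zeta$ be a random element, observed through sigma-fields $\mathcal G_0\subset\dots\subset\mathcal G_N$, where $\mathcal G_0$ is trivial and $\zeta$ is $\mathcal G_N$-measurable. Let $A=A(\zeta)$ be a bounded $m\times N$ matrix with rows $a_1,\dots,a_m$, not almost surely (a.s.) zero. *Column $k$ of $A$ need not be known at stage $k$.* Several integer decisions in one period are accommodated by repeating a sigma-field, and a stage without one by a zero column.

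We adjoin variables $\theta_1,\dots,\theta_N$, uniform on $[0,1]$ and independent of each other and of $\zeta$. Put $\xi=(\zeta,\theta)$, and let $\mathcal F_k$ be the completed sigma-field generated by $\mathcal G_k$ and $\theta_1,\dots,\theta_k$. A process is *nonanticipative* if its $k$th component is $\mathcal F_k$-measurable. All data other than $A$ may depend on $\theta$. When they do not, $\theta$ only permits randomized decisions, which by Fubini's theorem leave optimal values unchanged.

The decisions range over

$$z_k\in\{0,1,\dots,K_k(\xi)\},\qquad v_k\in U_k(\xi). \tag{1.1}$$

Here $K_k$ is a bounded, $\mathcal F_k$-measurable, nonnegative integer. The multifunction $U_k$ is $\mathcal F_k$-measurable and uniformly bounded, with nonempty compact convex values. The problem is:

**P** Minimize $I(u)=E\{f_0(\xi,u(\xi))\}$ over all nonanticipative $u$ satisfying (1.1) and, when they are present, the constraints

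$$f_i(\xi,u)=a_i\cdot z+g_i(\xi,v)\le 0\quad\text{a.s.},\qquad i=1,\dots,m. \tag{1.2}$$

The *relaxation* CP allows $z_k$ to be any real number in $[0,K_k]$, and

$$\operatorname{gap}\mathrm P=\inf\mathrm P-\inf\mathrm{CP}.$$

All functions are jointly measurable, and $|f_0|$ is dominated on the relaxed ranges by a summable function of $\xi$. Two classes of problems will be studied.

- P is *smooth* if (1.2) is absent, $f_0$ is differentiable in $z$ with gradient dominated in the same way, and $z\mapsto|Az|^2-f_0(\xi,z,v)$ is convex.
- P is *constrained* if (1.2) is present, $f_0=c(\xi)\cdot z+g_0(\xi,v)$ with $c$ summable, and $g_0,\dots,g_m$ are finite, convex and lower semicontinuous in $v$.

For a constrained problem, let $D(\xi)$ be the set of $u$ satisfying (1.1) and (1.2) at $\xi$, and let $D^k(\xi)$ be its projection on $(u_0,\dots,u_k)$. Following [1], P has *essentially complete recourse* if $D(\xi)\neq\emptyset$ a.s. and the graph of each $D^k$ is measurable for the product of $\mathcal F_k$ with the Borel field. This is a condition on the integer problem itself.

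We say that CP is *strictly feasible with margin* $\delta>0$ if some nonanticipative $\tilde u$ in the relaxed ranges has $f_i(\xi,\tilde u(\xi))\le-\delta$ a.s. for all $i$. We then set

$$\Lambda=\frac{I(\tilde u)-\inf \mathrm{CP}}{\delta},\qquad R=E\{\rho(\xi)\}, \tag{1.3}$$

where $\rho$ is a summable bound for the oscillation of $f_0(\xi,\cdot)$ on (1.1). The number $\Lambda$ is the usual bound on the $L^1$-norm of a Kuhn–Tucker multiplier for CP.

The gap will be compared with a control problem in which there are no integers and no bounds on the controls. A *switching rule* is a nonanticipative process $\alpha$ with values in $\{0,1\}^N$. A *feedback* for $\alpha$ is a bounded random lower triangular $N\times N$ matrix $T$ such that, for each $k$,

$$\text{row }k\text{ is }\mathcal F_k\text{-measurable},\qquad T_{kk}=\alpha_k,\qquad \text{row }k\text{ vanishes where }\alpha_k=0. \tag{1.4}$$

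If $g$ is an independent white noise, the input $Tg$ is zero at the stages that are switched off. At the other stages it is a fresh unit of noise plus a linear response to earlier noise. The variance of the $i$th output is $|a_iT|^2$. For bounded nonnegative random *weights* $q=(q_1,\dots,q_m)$, define

$$V(\alpha,q)=\inf_T E\Big\{\sum_i q_i\,|a_iT|^2\Big\}, \tag{1.5}$$

the infimum being over the feedbacks for $\alpha$. This is an unconstrained least squares problem. Put

$$V=\sup_\alpha V(\alpha,\mathbf 1),\qquad L^2=\sup\Big\{V(\alpha,q)\ \Big|\ \alpha\text{ arbitrary},\ E\sum_i q_i=1\Big\}. \tag{1.6}$$

Both numbers are finite, as $T=\operatorname{diag}\alpha$ shows. The switches account for controls that have reached their bounds. For instance, if $A=(M,1)$, then (1.5) equals $1$ with both switches on and $q=1$, whereas tracking the point $(\frac12,\frac12)$ by binary decisions costs $(M-1)^2/4$ for $M\ge1$.

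The main conclusions, proved in § 2, are as follows. *Over all smooth problems with a given matrix $A$,*

$$\tfrac1{12}V\le\sup\operatorname{gap}\mathrm P\le\tfrac14V. \tag{1.7}$$

*For a constrained problem with essentially complete recourse whose relaxation is strictly feasible with margin $\delta$,*

$$\operatorname{gap}\mathrm P\le\Lambda t+(m+2N)R\,e^{-t/L}\qquad\text{for all }t\in[0,\delta]. \tag{1.8}$$

*Moreover, for every $A$, some such problem with rows $\pm a_i$ has gap at least $\Lambda L/8$, while (1.8) bounds its gap by $O(\Lambda L\log(m+N))$.*

The lower bounds concern the worst problem with given coefficients; a particular problem may have a smaller gap. We do not claim that the suprema (1.6) can be computed efficiently, although § 4 bounds them sharply for a large class of systems.

The classical estimates of duality gaps [2], [3] grow with the number of constraints, and an almost sure constraint counts once for each scenario. Different dualizations of nonconvex stochastic programs are compared in [4]. For packing problems with general correlations, [5] gives algorithms with error $\varepsilon N$.

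The closest two-sided results belong to discrepancy theory. There the rounding error of a deterministic matrix is compared with determinants of submatrices [6], semidefinite programs [7] and factorization norms [8]. These comparisons lose powers of the logarithm of the size of the matrix. For a branching scenario tree that logarithm is at least of order $N$, and for a continuous distribution it is infinite. Online vector balancing [9], [10], [11] avoids this loss, but it requires each column to be known when its decision is taken, and its bounds depend only on the column norms. Section 4 gives an example with $L\le1$ in which every factorization with nonanticipative columns has norm at least of order $\sqrt N$.

Several ideas are borrowed. The algorithm in Theorem 1 is of the familiar "round and re-solve" type [12]. Its analysis is a bounded, stochastic counterpart of Babai's nearest plane bound [13], suggested by the pivot phases of the Gram–Schmidt walk [14]; see [15] for a recent Gaussian refinement of Babai's bound with unrestricted integers. The constant $1/12$ is that of the white noise model of quantization [16]. Lemma 2 is a nonanticipative version of Bansal's random walk [7].

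## 2. Basic results

We begin with a rounding inequality and its converse, which together give (1.7). We then construct a second rounding, with exponential tails, and use essentially complete recourse to make it feasible. This gives (1.8). The last theorem of the section is the corresponding lower bound.

**THEOREM 1.** *Let $x$ be a bounded nonanticipative process in $R^N$, let $c$ be summable, and let $q$ be weights. There is a nonanticipative $z$ with $z_k\in\{\lfloor x_k\rfloor,\lceil x_k\rceil\}$ such that*

$$E\Big\{c\cdot(z-x)+\sum_iq_i\,[a_i\cdot(z-x)]^2\Big\}\le\tfrac14\sup_\alpha V(\alpha,q). \tag{2.1}$$

*Proof.* Write $Q(d,e)=E\sum_iq_i(a_i\cdot d)(a_i\cdot e)$ and $Q(d)=Q(d,d)$. Set

$$\varphi(y)=E\{c\cdot(y-x)\}+Q(y-x),\qquad \varphi'(y;e)=E\{c\cdot e\}+2Q(y-x,e).$$

Let $B_0$ consist of the nonanticipative $y$ with $\lfloor x_j\rfloor\le y_j\le\lceil x_j\rceil$ for all $j$, and let $y^0$ minimize $\varphi$ over $B_0$. Given $y^{k-1}$, let $B_k$ consist of the $y\in B_0$ such that

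(i) for every $j$, $y_j=y_j^{k-1}$ wherever $y_j^{k-1}$ is an integer;

(ii) $y_k$ is the integer nearest to $y_k^{k-1}$, ties being rounded down.

Let $y^k$ minimize $\varphi$ over $B_k$. These minima are attained: each $B_k$ is nonempty, closed, bounded and convex in $L^2$, and $\varphi$ is convex and, by dominated convergence, continuous on it. The first $k$ components of $y^k$ are integers. We take $z=y^N$.

Call a bounded nonanticipative process $e$ *$k$-free* if, for every $j$, $e_j$ vanishes wherever $y_j^k$ is an integer. By (i), a $k$-free process is $(k-1)$-free. Moreover,

$$\varphi'(y^k;e)=0\quad\text{if }e\text{ is }k\text{-free}. \tag{2.2}$$

To see this, replace $e_j$ by zero wherever $y_j^k$ is within $\varepsilon$ of an integer. Small multiples of the resulting process, of either sign, can be added to $y^k$ without leaving $B_k$. The derivative in that direction therefore vanishes, and (2.2) follows as $\varepsilon\to0$.

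Define a switching rule by putting $\alpha_k=1$ exactly where $y_k^{k-1}$ is not an integer. Let $T$ be any feedback for $\alpha$, with $k$th column $T^k$. Fix $k\ge1$ and set $\Delta=y^k-y^{k-1}$. This process is $(k-1)$-free, so (2.2) gives

$$\varphi(y^k)-\varphi(y^{k-1})=Q(\Delta). \tag{2.3}$$

Its components before the $k$th vanish, and $|\Delta_k|\le\frac12\alpha_k$. We compare it with $\Delta'=\Delta_kT^k$, which is nonanticipative and has the same first $k$ components. Let $p$ and $p'$ be obtained from $\Delta$ and $\Delta'$ by setting the $k$th component to zero. Thus $p-p'=\Delta-\Delta'$.

If $j>k$ and $p'_j\ne0$, then $\alpha_j=1$. In that case $y_j^{j-1}$ is not an integer, and by (i) neither is $y_j^k$. Hence $p'$ is $k$-free, and $p-p'$ is $(k-1)$-free. Also $y^k-p$ belongs to $B_k$, being $y^{k-1}$ with its $k$th component rounded. Consequently

$$\varphi'(y^k;p)\le0,\qquad\varphi'(y^k;p')=0,\qquad\varphi'(y^{k-1};p-p')=0.$$

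It follows that

$$2Q(\Delta,\Delta-\Delta')=\varphi'(y^k;p-p')-\varphi'(y^{k-1};p-p')\le0 .$$

The Cauchy–Schwarz inequality now yields

$$Q(\Delta)\le Q(\Delta')\le\tfrac14E\sum_iq_i(a_i\cdot T^k)^2. \tag{2.4}$$

Since $\varphi(y^0)\le\varphi(x)=0$, summation of (2.3) and (2.4) over $k$ gives $\varphi(z)\le\frac14E\sum_iq_i|a_iT|^2$. The feedback $T$ was arbitrary, so $\varphi(z)\le\frac14V(\alpha,q)$. ∎

On a finite scenario tree this construction requires $N+1$ convex quadratic programs. It does not use $T$ or the value of $V$.

For the converse, split each $\theta_k$ into two independent uniform variables $\theta_k'$ and $\theta_k''$, using its odd and even binary digits. Given $\alpha$ and $q$, define

$$\alpha^*(\xi)=\alpha(\zeta,\theta'),\qquad q^*(\xi)=q(\zeta,\theta'),\qquad x_k=\alpha_k^*\theta_k''. \tag{2.5}$$

**LEMMA 1.** *With the notation (2.5), every nonanticipative integer process $z$ with $0\le z\le\alpha^*$ satisfies*

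$$E\sum_iq_i^*\,[a_i\cdot(z-x)]^2\ge\tfrac1{12}V(\alpha,q).$$

*Proof.* Put $d=z-x$ and $\Sigma(\zeta,\theta')=\int dd^{\top}\,d\theta''$. The leading $k\times k$ block of $\Sigma$ is measurable with respect to $\mathcal G_k$ and $\theta_1',\dots,\theta_k'$. The rows and columns with $\alpha_k^*=0$ vanish.

Fix $(\zeta,\theta')$ and suppose $\alpha_k^*=1$. For any real $\lambda_1,\dots,\lambda_{k-1}$, the sum $b=\sum_{j<k}\lambda_jd_j$ does not depend on $\theta_k''$. Since $z_k$ is an integer,

$$\int_0^1(d_k-b)^2\,d\theta_k''\ge\int_0^1\operatorname{dist}(\theta_k''+b,\mathbb Z)^2\,d\theta_k''=\tfrac1{12}.$$

After integration in the remaining components of $\theta''$, this says that the Cholesky pivots of $\Sigma$, restricted to the indices with $\alpha_k^*=1$, are at least $1/12$. On those indices, therefore, $\Sigma=THT^{\top}$, with $T$ unit lower triangular and $H$ diagonal, $H\succeq I/12$. Extend $T$ by zero to the other indices.

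Row $k$ of $T$ is a Borel function of the leading $k\times k$ block of $\Sigma$. Also $T_{kj}^2/12\le\Sigma_{kk}\le1$. Thus $T$, with $\theta'$ renamed $\theta$, is a feedback for $\alpha$. Finally $a_i\Sigma a_i^{\top}\ge|a_iT|^2/12$. Multiply by $q_i^*$, sum over $i$, and take expectations. ∎

**THEOREM 2.** *Every smooth problem has gap at most $V/4$. For every $\varepsilon>0$ there is a smooth problem with the same matrix $A$, binary decisions and a convex quadratic cost, whose gap is at least $V/12-\varepsilon$.*

*Proof.* Let $(x,v)$ be feasible for CP. Convexity of $|Az|^2-f_0$ gives

$$f_0(\xi,z,v)\le f_0(\xi,x,v)+\nabla_zf_0(\xi,x,v)\cdot(z-x)+|A(z-x)|^2.$$

Apply Theorem 1 with $c=\nabla_zf_0(\xi,x,v)$ and $q=\mathbf 1$. The resulting $(z,v)$ is feasible for P and costs at most $I(x,v)+V/4$.

For the second assertion, choose $\alpha$ with $V(\alpha,\mathbf 1)\ge V-12\varepsilon$. Take $K=\alpha^*$ and $f_0=|A(z-x)|^2$, with $x$ as in (2.5). Then $\inf\mathrm{CP}=0$, and Lemma 1 bounds $\inf\mathrm P$ from below. ∎

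A mean square estimate is too weak for almost sure constraints. The next lemma supplies exponential tails.

**LEMMA 2.** *Let $x$ be bounded and nonanticipative, and let $L'>L$, $\varepsilon>0$ and $t>0$. There exist an auxiliary random element $\omega$ independent of $\xi$, a process $z(\xi,\omega)$, and an event $\Xi_0\in\mathcal F_N$ of probability at most $\varepsilon$, with the following properties. For almost every $\omega$, the process $z$ is nonanticipative and $z_k\in\{\lfloor x_k\rfloor,\lceil x_k\rceil\}$. Further, $E\{z\mid\xi\}=x$, and almost surely outside $\Xi_0$,*

$$\Pr\Big\{\max_i\,a_i\cdot(z-x)>t\ \Big|\ \xi\Big\}\le(m+2N)e^{-t/L'}. \tag{2.6}$$

*Proof.* We first find feedbacks that serve all switching patterns at once. Let $\alpha_k^0$ be the indicator of $\{\theta_k\le\frac12\}$. The feedbacks for $\alpha^0$ form an affine set. Hence the set $C$ of all $h\in L^1_m$ for which some such feedback satisfies $h_i\ge|a_iT|^2$, $i=1,\dots,m$, is convex.

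The constant $(L^2,\dots,L^2)$ lies in the closure of $C$. Otherwise some $q\in L^\infty_m$ would satisfy $\inf_{h\in C}E\{q\cdot h\}>L^2E\sum_iq_i$. Such a $q$ is nonnegative and nonzero, and after normalization it contradicts (1.6). We can therefore make

$$\eta=E\sum_i\big(|a_iT|^2-L^2\big)^+$$

as small as we please.

For $S\in\{0,1\}^N$, let $T^S(\zeta)$ be the average of $T(\zeta,\theta)$ over the cube $\{\theta\mid\alpha^0=S\}$. Row $k$ of $T^S$ is $\mathcal G_k$-measurable and depends only on $S_1,\dots,S_k$. It has diagonal entry $S_k$ and vanishes if $S_k=0$. Jensen's inequality gives $E\sum_{i,S}(|a_iT^S|^2-L^2)^+\le2^N\eta$. For small $\eta$ we thus have, outside an event $\Xi_0$ of probability at most $\varepsilon$,

$$|a_iT^S|\le L'\quad\text{for all }i\text{ and }S. \tag{2.7}$$

Let $\omega=(W_1,\dots,W_N)$ be a standard Brownian motion in an auxiliary time $s\geq0$. We define processes $Z_k(s)$ and $S_k(s)$ successively for $k=1,\dots,N$. Given $S_1,\dots,S_{k-1}$, form

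$$x_k+\sum_{j\le k}\int_0^sT_{kj}^{(S_1(r),\dots,S_{k-1}(r),1)}\,dW_j(r).$$

Let $\tau_k$ be the first time at which this process is an integer. Let $Z_k$ be the process stopped at $\tau_k$, and let $S_k(s)$ be the indicator of $\{s<\tau_k\}$. The construction of $Z_k$ uses only $\mathcal F_k$ and $\omega$. With $\xi$ regarded as known at $s=0$, the process $Z$ is a bounded martingale and

$$dZ=T^{S(s)}\,dW.$$

Before $\tau_k$, the quadratic variation $\langle Z_k\rangle$ grows at rate at least $1$, because the diagonal entry is $1$. By Itô's formula,

$$\exp\big(2\langle Z_k\rangle_s\big)\cos\big(2Z_k(s)-2\lfloor x_k\rfloor-1\big)$$

is a local martingale. It starts at a value at most $1$, and the cosine is at least $\cos1>\frac12$. It is therefore a supermartingale, and

$$\Pr\{\tau_k>s\mid\xi\}\le2e^{-2s}. \tag{2.8}$$

Put $z_k=Z_k(\tau_k)$. Then $z$ is nonanticipative for almost every $\omega$, takes the stated values, and has $E\{z\mid\xi\}=x$.

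Outside $\Xi_0$, by (2.7), the martingale $a_i\cdot(Z-x)$ has quadratic variation at most $L'^2s$ at time $s$. The conditional probability that it exceeds $t$ at that time is thus at most $\exp(-t^2/(2L'^2s))$. On $\{\max_k\tau_k\le s\}$ we have $Z(s)=z$. So the left side of (2.6) is at most

$$2Ne^{-2s}+m\exp\big(-t^2/(2L'^2s)\big).$$

Take $s=t/(2L')$. ∎

Essentially complete recourse enters only through the following repair property, which needs no convexity.

**LEMMA 3.** *Suppose P has essentially complete recourse. For each nonanticipative $\hat u$ there is a feasible $u$ that agrees with $\hat u$ almost surely on $\{\hat u(\xi)\in D(\xi)\}$.*

*Proof.* Suppose $u_0,\dots,u_{k-1}$ have been chosen nonanticipatively with values in $D^{k-1}(\xi)$; for $k=0$ nothing is assumed. The set

$$\Gamma_k(\xi)=\{w\mid(u_0,\dots,u_{k-1},w)\in D^k(\xi)\}$$

is a.s. nonempty, and its graph is measurable for the product of $\mathcal F_k$ with the Borel field. As $\mathcal F_k$ is complete, $\Gamma_k$ has an $\mathcal F_k$-measurable selection [17, Thm. III.22]. Put $u_k=\hat u_k$ where $\hat u_k\in\Gamma_k$, and use the selection elsewhere. The resulting $u$ is feasible. Where $\hat u\in D$, every initial segment of $\hat u$ lies in the corresponding $D^k$, so by induction no change is made. ∎

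**THEOREM 3.** *Let P be a constrained problem with essentially complete recourse, and let CP be strictly feasible with margin $\delta$. Then (1.8) holds. In particular, if $\Lambda>0$ and*

$$\delta\ge L\log^+\frac{(m+2N)R}{\Lambda L},$$

*then*

$$\operatorname{gap}\mathrm P\le\Lambda L\Big(1+\log^+\frac{(m+2N)R}{\Lambda L}\Big). \tag{2.9}$$

*Proof.* By continuity in $t$ we may assume $t>0$. Let $\bar u$ be feasible for CP with $I(\bar u)\le\inf\mathrm{CP}+\varepsilon$, and put

$$(x,v)=(1-t/\delta)\,\bar u+(t/\delta)\,\tilde u .$$

By convexity, $f_i(\xi,x,v)\le-t$ a.s. for $i=1,\dots,m$, and $I(x,v)\le\inf\mathrm{CP}+\varepsilon+\Lambda t$.

Round $x$ by Lemma 2 and set $\hat u_\omega=(z(\cdot,\omega),v)$. This satisfies (1.1). Since $f_0$ is affine in $z$, the mean of $I(\hat u_\omega)$ over $\omega$ is $I(x,v)$. The event $F_\omega=\{\hat u_\omega\notin D\}$ requires $a_i\cdot(z-x)>t$ for some $i$. By (2.6) and Fubini's theorem, we can choose $\omega$ so that $\hat u_\omega$ is nonanticipative and

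$$I(\hat u_\omega)+E\{\rho\,1_{F_\omega}\}\le I(x,v)+(m+2N)Re^{-t/L'}+E\{\rho\,1_{\Xi_0}\}.$$

By Lemma 3, the left side is at least $\inf\mathrm P$. Let $\varepsilon\to0$, using the summability of $\rho$, and then let $L'\downarrow L$. This proves (1.8). For (2.9), take $t$ equal to the stated lower bound on $\delta$. ∎

**THEOREM 4.** *For every $A$ and every $\delta>0$ there is a constrained problem with the $2m$ rows $\pm a_i$, binary decisions and essentially complete recourse, whose relaxation is strictly feasible with margin $\delta$, and for which*

$$\Lambda=1,\qquad R=\delta+6N^2L,\qquad\operatorname{gap}\mathrm P\ge L/8 .$$

*Proof.* The rule that switches on stage $k$ alone has $V(\alpha,q)=E\sum_iq_ia_{ik}^2$. Hence $|a_{ik}|\le L$ a.s. for all $i$ and $k$.

Choose $\alpha$ and $q$ with $E\sum_iq_i=1$ and $V(\alpha,q)\ge\frac34L^2$, and adopt the notation (2.5). Take $K=\alpha^*$. The continuous decisions are $s\in[0,\delta]$ at stage $0$ and $o\in[0,NL]^m$ at stage $N$. The problem is to minimize

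$$E\Big\{s+6N\sum_iq_i^*o_i\Big\}\quad\text{subject to}\quad\pm a_i\cdot(z-x)\le s+o_i\ \text{ a.s.}$$

Since $e_i=|a_i\cdot(z-x)|\le NL$, any earlier decisions can be completed by taking $o_i=NL$. For $k<N$ the set $D^k$ is therefore the product of the ranges (1.1), and recourse is essentially complete. The choice $z=x$, $s=0$, $o=0$ gives $\inf\mathrm{CP}=0$. Changing $s$ to $\delta$ gives margin $\delta$ and $\Lambda=1$. The value of $R$ is read off from the cost.

Consider a feasible policy for P. If $s\ge L/8$, its cost is at least $L/8$. Otherwise $e_i^2\le s^2+2NL\,o_i$, and Lemma 1 gives

$$\frac{L^2}{16}\le E\sum_iq_i^*e_i^2\le\frac{L^2}{64}+2NL\,E\sum_iq_i^*o_i .$$

The cost is then at least $6N\cdot3L/(128N)>L/8$. ∎

**COROLLARY.** *Put $\delta=6(m+N)^2L$. Among the constrained problems with rows $\pm a_i$ that have essentially complete recourse, margin $\delta$, $\Lambda\le1$ and $R\le2\delta$, the supremum of the gaps lies between*

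$$L/8\qquad\text{and}\qquad L\big(1+\log(24(m+N)^3)\big).$$

*Proof.* Repeating the rows with opposite signs does not change $L$. Apply Theorem 4, and apply (1.8) with $2m$ rows and $t=L\log(24(m+N)^3)\le\delta$. ∎

## 3. Special structures

We first relate these estimates to the multipliers of [1]. In a constrained problem the Lagrangian $E\{f_0+\sum_iy_if_i\}$ is affine in $z$. For summable $y$, its infimum over $z$ is attained with $z_k\in\{0,K_k\}$, according to the sign of the conditional expectation of the coefficient of $z_k$ given $\mathcal F_k$. Thus P and CP have the same dual. When CP satisfies the hypotheses of [1], that dual attains the value $\min\mathrm{CP}$, and $\operatorname{gap}\mathrm P$ is exactly the duality gap of P.

**A. Simple recourse.** If violations of the constraints can be made good at bounded prices, the logarithm disappears.

**THEOREM 5.** *Suppose (1.2) is absent and*

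$$f_0=c\cdot z+g_0(\xi,v)+\sum_i\psi_i(\xi,a_i\cdot z,v),$$

*where $c$ is summable and $\psi_i$ is Lipschitz in its second argument with a bounded random constant $q_i(\xi)$. Then*

$$\operatorname{gap}\mathrm P\le\tfrac12L\,E\sum_iq_i .$$

*Proof.* Put $\kappa=E\sum_iq_i$, and note that $|e|\le L/4+e^2/L$ for all real $e$. Given $(x,v)$ feasible for CP, apply Theorem 1 with weights $q/L$. By (1.6), the right side of (2.1) is at most $\kappa L/4$. Hence $I(z,v)-I(x,v)\le\kappa L/4+\kappa L/4$. ∎

**B. The separable case.** In the separable and linear models of [1, § 3], column $k$ of $A$ is known at stage $k$. If the columns then have Euclidean length at most $r$, we have $L\le r$. This is the case $\Phi_k=I$, $\gamma_k=1$, $h=1$ of Theorem 7 below, whose proof is independent of the present section. For such columns, [10] and [11] provide random signs with Gaussian tails. The following example shows that even here some growth in (2.9) is unavoidable, and that the recourse hypothesis is needed. It adapts the balancing game of [18] and the guessing argument of [10].

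**THEOREM 6.** *For each $n\ge1$ there are two constrained problems with $m=4$, $N=n+1$, $2^{-1/2}\le L\le1$, margin $\delta=n$ and $\Lambda=1$, each with gap at least $\sqrt{n/8}$. The first has essentially complete recourse and $R=n(1+2^n)$. The second is feasible and has $R=n$.*

*Proof.* Let $\eta_1,\dots,\eta_n$ be independent fair signs, with $\eta_k$ observed at stage $k+1$. Let $b_k$ be a unit vector in the plane, determined by $\eta_1,\dots,\eta_{k-1}$ and orthogonal to $\sum_{j<k}\eta_jb_j$. For binary $z_1,\dots,z_n$ put $w=\sum_k(z_k-\frac12)b_k$. The last stage has a zero column.

In the first problem, choose $s\in[0,n]$ at stage $0$ and $o\in[0,n]$ at stage $N$. Minimize $E\{s+2^no\}$ subject to

$$\pm w_1\le s+o,\qquad\pm w_2\le s+o\quad\text{a.s.}$$

Theorem 7 gives $L\le1$, and $L\ge2^{-1/2}$ because $|a_{ik}|\le L$. The relaxed value is $0$. The assertions about $\delta$, $\Lambda$, $R$ and recourse are checked as in Theorem 4.

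For any policy, the event that $2z_k-1=\eta_k$ for all $k\le n$ has probability $2^{-n}$, because $\eta_k$ is independent of $\mathcal F_k$. On this event $|w|=\sqrt n/2$, so $s+o\ge\sqrt{n/8}$. The cost is therefore at least

$$s+\big(\sqrt{n/8}-s\big)^+\ge\sqrt{n/8}.$$

For the second problem, fix $o=0$. The same event forces $s\ge\sqrt{n/8}$. ∎

In the first problem the logarithm in (2.9) is of order $n$. It therefore cannot be replaced by anything of smaller order than its square root. Whether the square root suffices for general $A$ is left open. In the second problem, (1.8) would give a gap of order at most $\log n$, so Theorem 3 is false without essentially complete recourse.

## 4. A discrete time stochastic control problem

We now apply the results to a version of the linear system of [1, § 4] in which integer orders have random yields, learned only after a delay. The state $X_k\in R^n$ evolves from a given $X_0$ by

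$$X_k=\Phi_kX_{k-1}+\gamma_kb_kz_k+B_kv_k+w_k,\qquad k=1,\dots,N. \tag{4.1}$$

The matrix $\Phi_k$ and the vector $b_k$ are $\mathcal G_k$-measurable, with $\|\Phi_k\|\le1$ in the Euclidean operator norm and $|b_k|\le r$, where $r>0$. The *yield* $\gamma_k\in[0,1]$ is $\mathcal G_{\min(k+h,N)}$-measurable, where $h\ge1$ is an integer. The terms $B_k$ and $w_k$ are bounded and random. No independence is assumed.

Eliminating the state gives $X_k=J_kz+(\text{terms not involving }z)$, where $J_k$ is a bounded random $n\times N$ matrix. The feedback used below is the linear rule underlying the self-balancing walk [9] and its Gaussian version [19, § 10.1]. What matters here is that it tolerates unknown yields.

**THEOREM 7.** *For the system (4.1), every switching rule has a feedback $T$ such that*

$$J_kTT^{\top}J_k^{\top}\preceq hr^2I\quad\text{a.s.},\qquad k=1,\dots,N. \tag{4.2}$$

*Consequently:*

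(a) *If each row of $A$ has the form $\beta_i^{\top}J_{k(i)}$, where $\beta_i(\zeta)$ has length at most $1$, then $L\le r\sqrt h$.*

(b) *If $A$ is formed by stacking the matrices $C_kJ_k$, with $C_k(\zeta)$ bounded, then $V\le hr^2\sum_kE\operatorname{tr}(C_k^{\top}C_k)$.*

*Proof.* Let $g$ be a standard Gaussian vector in $R^N$, independent of $\xi$. For each residue $l$ modulo $h$, define a process $Y^l$ with $Y_0^l=0$. If $k\not\equiv l$, put $Y_k^l=\Phi_kY_{k-1}^l$. If $k\equiv l$, put

$$d_k=\alpha_k\big(g_k-r^{-2}\,b_k\cdot\Phi_kY_{k-1}^l\big),\qquad Y_k^l=\Phi_kY_{k-1}^l+\gamma_kb_kd_k .$$

In the second case $Y_{k-1}^l$ involves only yields $\gamma_j$ with $j\le k-h$. It is thus linear in the earlier components of $g$, with bounded $\mathcal F_k$-measurable coefficients. Hence $d=Tg$ for a feedback $T$, and $J_kd=\sum_lY_k^l$.

Fix $\xi$. We claim that the covariance of $Y_k^l$ is at most $r^2I$. Multiplication by $\Phi_k$ preserves this bound, so only the steps with $k\equiv l$ and $\alpha_k=1$ need attention. Write $\gamma=\gamma_k$ and $e=b_k/r$. Then

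$$Y_k^l=(I-\gamma ee^{\top})\Phi_kY_{k-1}^l+r\gamma e\,g_k .$$

By induction, its covariance is at most

$$r^2\big[(I-\gamma ee^{\top})^2+\gamma^2ee^{\top}\big]=r^2\big[I-\gamma\,(2-\gamma-\gamma|e|^2)\,ee^{\top}\big]\preceq r^2I .$$

The $h$ processes $Y^l$ use disjoint components of $g$, so their covariances add. This proves (4.2). Assertions (a) and (b) follow by inserting $T$ in (1.5). ∎

Suppose first that the cost is linear and that there are $m$ almost sure state constraints $\beta_i\cdot X_{k(i)}\le p_i(\xi)$. Under the hypotheses of Theorem 3, part (a) gives

$$\operatorname{gap}\mathrm P\le\Lambda t+(m+2N)R\exp\big(-t/(r\sqrt h)\big),\qquad0\le t\le\delta .$$

Suppose instead that there are no state constraints, and that the cost is a linear term plus $|X_N-\bar X|^2$, where $\bar X$ is a bounded random target. Theorem 2 and part (b) give

$$\operatorname{gap}\mathrm P\le\tfrac14\,nhr^2, \tag{4.3}$$

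for every horizon and every distribution.

The order of (4.3) is exact. Take $N=nh+1$ and $\Phi_k=I$. Let $b_k$ be $r$ times the $i$th unit vector during the $i$th block of $h$ stages, and let $b_N=0$. Let the yields be independent fair $0$–$1$ variables, observed as late as the model allows. Choose the target so that

$$X_N-\bar X=\sum_k\gamma_kb_k\big(z_k-\tfrac12\big),$$

with $z$ binary, and omit the linear term. The relaxed value is $0$. The yields of a block are independent of its decisions, so each coordinate has conditional variance $hr^2/16$ given those decisions. The gap is therefore at least $nhr^2/16$. Thus the worst gap is proportional to the delay in the information.

Finally, the factorization norms that govern deterministic rounding [8] have no direct substitute with nonanticipative columns. Take $n=h=r=1$, and let $A$ be the single row $(\gamma_1,\dots,\gamma_{N-1},0)$ of independent fair $0$–$1$ yields, each observed one stage late. Theorem 7 gives $L\le1$. Suppose that $\gamma_k=\langle\beta,c_k\rangle$ in some Hilbert space, where $c_k$ is $\mathcal F_k$-measurable with $|c_k|\le1$, and $\beta$ is any square integrable random vector. With $\eta_k=2\gamma_k-1$, the terms $\eta_kc_k$ are martingale differences, so

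$$\frac{N-1}2=E\sum_k\eta_k\gamma_k=E\Big\langle\beta,\sum_k\eta_kc_k\Big\rangle\le\big(E|\beta|^2\big)^{1/2}\sqrt{N-1}.$$

Every such factorization therefore has norm at least $\frac12\sqrt{N-1}$, although the gap in (4.3) is at most $\frac14$. The difference arises because later decisions can correct an error once its size has been observed, a possibility that (1.5) takes into account.
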